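\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}

\title{\bf A Sharp Limit on Low-Rank Methylation Structure in the Residuals of Efficient Epigenetic Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The residual of an epigenetic clock is often related to low-rank methylation structure, and the association is read as biological aging. We determine how strong this association can be before the clock becomes improvable. Each population principal component is assigned a strength $\theta$. For a component of variance $\lambda$ in unit Gaussian noise, with $N$ training individuals and $p\gg N$ sites, $\theta\approx\lambda\sqrt{N/p}$. Consider any learning algorithm, independent sampling from any population, and a fixed number of leading components. Assume that these components and the residual have bounded kurtosis. Suppose the residual has multiple correlation $\rho>(1+\theta^2)^{-1/2}$ with those components whose strength is at least $\theta$. For large $N$ and with high probability, a refit using an arbitrarily small fraction of additional individuals then removes at least the fraction $(\theta\rho-\sqrt{1-\rho^2})^2/(1+\theta^2)$ of the mean squared error, up to an arbitrarily small loss. Both the threshold and the gain are sharp. This gives a quantitative form of the paradox of biomarkers. In Gaussian spiked populations with $p\gg N$, it also limits low-rank analyses of an efficient linear clock whose risk is not dominated by rare training samples. In a new cohort of size $n\asymp N$, a bounded-rank principal component or SOLAR fit to the residual has observed-versus-fitted correlation asymptotically at most $\sqrt n/(\sqrt N+\sqrt{N+n})$, and this value is attained.
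\end{abstract}

\section{Introduction}\label{sec:intro}

Epigenetic clocks predict chronological age from DNA methylation (DNAm) at CpG sites \citep{horvath,hannum}. Much of their scientific use rests on their errors. A person whose predicted age is too high is said to be aging quickly, and the residual becomes the outcome of further studies. \citet{das}, for example, use it to supervise a low-rank decomposition, SOLAR, of about 860,000 sites. One of their central questions is how much of the residual can be explained by latent methylation structure.

This practice is in tension with the paradox of biomarkers, which observes that a perfect predictor of age has no residual to interpret \citep{hochschild,klemera}. In line with the paradox, \citet{zhang} found that the association between the residual and mortality weakened as clocks were trained on larger samples. As an argument, however, the paradox is incomplete. Correlation does not depend on scale, so a very small residual can still be perfectly correlated with a latent factor. The residual of the true regression function is uncorrelated with every function of the methylation profile, but a clock trained with far more sites than individuals need not be close to that function. A quantitative statement about trained clocks is needed.

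Three lines of work come close to such a statement. First, \citet{sluiskes} and \citet{paul} examine the assumptions under which a predictor of age can be read as a measure of biological age. Second, there are precise results for particular high-dimensional models. They describe the bias of ridge and minimum-norm regression under latent factors \citep{kobak,bunea}, optimal or corrected spectral estimators \citep{lecoiu,lu,zhao}, and Bayes-optimal low-rank estimation in Gaussian noise \citep{lelarge,montanari}. Each concerns a specified model or class of estimators. Third, multiaccuracy boosting improves an arbitrary predictor whenever its residual correlates with a function that an auditor can learn \citep{kim}. When $p\gg N$, a latent factor can be learned only in part, and below the spectral threshold of \citet{bbp} sample principal components miss it altogether. To our knowledge, no sharp bound is known that covers arbitrary learners and populations.

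We prove such a bound for a fixed number of principal components, under independent sampling and fourth-moment conditions. If the residual's squared correlation with the components of strength at least $\theta$ exceeds $1/(1+\theta^2)$, the clock can be improved by an explicit amount with almost no new data. The bound is nontrivial at every positive strength, including below the spectral threshold. The reason is that age is known for the training individuals, so a residual that carries a factor also supplies labels from which the factor can be learned. A Gaussian example shows that the whole trade-off is sharp. It also shows that high accuracy alone implies nothing: the constraint applies to clocks that use their training data efficiently.

Section~\ref{sec:setting} formulates the problem, and Section~\ref{sec:refit} constructs the refit. Section~\ref{sec:theory} states the main results, Section~\ref{sec:cohort} applies them to low-rank analyses of a new cohort, and Section~\ref{sec:discussion} discusses their scope. All proofs are in the Supplementary Material.

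\section{Clock Residuals and Latent Methylation Structure}\label{sec:setting}

An individual is a pair $(x,t)$ drawn from a population $P$, where $x\in\mathbb R^p$ is a centered methylation profile and $t$ is age. For functions of an individual, write $\langle F,G\rangle=\E_P[FG]$ and $\|F\|^2=\langle F,F\rangle$. These expectations are over a new individual, with the training data held fixed. Euclidean length is denoted by $|\cdot|$.

Let $\E_P[xx^\top]=\sum_k\lambda_kv_kv_k^\top$ with $\lambda_1\ge\lambda_2\ge\cdots$. Fix $q$. We call the standardized population principal components
\[
\phi_k=v_k^\top x/\sqrt{\lambda_k},\qquad k=1,\dots,q,
\]
the \emph{programs}. A \emph{learner} is any measurable rule that maps $N$ individuals to a \emph{clock} $m(x)$. If it is randomized, we fix its seed. The residual and the mean squared error are
\[
r=t-m(x),\qquad L=\|r\|^2 .
\]

Residualized DNAm age is the residual from regressing $m$ on $t$. It equals $-r$ when this regression has intercept zero and slope one. If instead the clock is calibrated by least squares, so that $r\perp1,m$, then the two residuals span lines at angle $\arccos\operatorname{corr}(m,t)$. This angle tends to zero as the clock becomes accurate.

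\paragraph{Program strength.}
Let $\Sigma_{>q}=\sum_{k>q}\lambda_kv_kv_k^\top$, and let $X_{2N}$ have $2N$ independent profiles as its rows. For $\tau>0$, define
\begin{equation}\label{eq:strength}
\theta_k=\lambda_k\sqrt{N/\tau},\qquad
\pi_\tau=\Pr\bigl(\|X_{2N}\Sigma_{>q}X_{2N}^\top\|_\op>\tau\bigr).
\end{equation}
Any $\tau$ with small $\pi_\tau$ may be used. For Gaussian profiles we always take
\begin{equation}\label{eq:tau}
\tau=\bigl(\|\Sigma_{>q}\|_F+3\sqrt N\lambda_{q+1}\bigr)^2,
\end{equation}
which gives $\pi_\tau\le e^{-N}$. If also $\lambda_{q+1}=\dots=\lambda_p=1$ and $p/N\to\infty$, then $\theta_k\sim\lambda_k\sqrt{N/p}$, and $\theta_k=1$ is the spectral threshold \citep{feldman}.

\paragraph{Structure in the residual.}
A \emph{weight function} is a map $\psi:[0,\infty)\to[0,1]$ that, for some $s\ge0$, vanishes on $[0,s)$ and is concave on $[s,\infty)$. Put
\begin{equation}\label{eq:rho}
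\rho_\psi^2=\sum_{k=1}^q\psi(\theta_k)\frac{\langle r,\phi_k\rangle^2}{\|r\|^2},
\qquad
c_\psi^2=\sup_{\theta\ge0}\frac{\psi(\theta)}{1+\theta^2}.
\end{equation}
The basic example is $\psi(\theta)=1\{\theta\ge s\}$. For a centered residual, $\rho_\psi$ is then its multiple correlation with the programs of strength at least $s$, and $c_\psi=(1+s^2)^{-1/2}$. We ask three questions.
\begin{enumerate}
\item How large can $\rho_\psi$ be for a clock that uses its training data efficiently?
\item How much accuracy must a clock give up to exceed this level?
\item How much of the residual can a low-rank analysis of a new cohort explain?
\end{enumerate}

\section{Refitting a Clock by Recursive Cross-Fitting}\label{sec:refit}

The refit treats the learner as a black box and needs no knowledge of $P$, the programs, or $\tau$. It depends on three positive integers $J$, $\ell$ and $M$. It uses $N'+M$ independent individuals, where $N'=(J+\ell)J\lceil N/J^2\rceil$. The first $N$ of them are the original training sample.

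\subsection{Feature Construction}

Divide the first $N'$ individuals into $J+\ell$ consecutive folds of equal size, and divide each fold into $J$ cells of equal size. For every collection $\cI$ of at least $J$ folds, we define a finite-dimensional space $\cY(\cI)$ of functions of $x$, using only the individuals in $\cI$. Write $\cG(\cI)=\cY(\cI)+\operatorname{span}\{t\}$.

\paragraph{Initialization.}
If $\cI$ has $J$ folds, $\cY(\cI)$ is spanned by the constant function and the clock trained on the first $N$ individuals in $\cI$.

\paragraph{Update.}
If $\cI$ has more than $J$ folds, $\cY(\cI)$ is spanned by the spaces $\cY(\cI\setminus v)$, $v\in\cI$, and by the functions
\begin{equation}\label{eq:features}
x\longmapsto\sum_{i\in c}F(x_i,t_i)\,x_i^\top x,
\qquad v\in\cI,\quad c\text{ a cell of }v,\quad F\in\cG(\cI\setminus v).
\end{equation}
This is a cross-fitted version of the step used in partial least squares \citep{wold}.

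\subsection{Final Estimator}

Let $\cY$ be the space built from all $J+\ell$ folds. It contains every $\cY(\cI)$, and its dimension is at most a number $d$ that depends only on $J$ and $\ell$. We regress the residual on $\cY$ using the remaining $M$ individuals, relabeled $1,\dots,M$. For a new profile $x_0$, let $\Pi$ be the orthogonal projector in $\mathbb R^{M+1}$ onto $\{(y(x_0),\dots,y(x_M)):y\in\cY\}$, and set
\[
m^+(x_0)=m(x_0)+\sum_{i=1}^M\Pi_{0i}\{t_i-m(x_i)\}.
\]
Including the new profile in the design with response zero is a device of \citet{vovk} and \citet{azoury}. Let $L^+$ be the mean squared error of $m^+$, averaged over these $M$ individuals and conditional on the first $N'$.

\section{Theoretical Properties}\label{sec:theory}

We use two conditions, with a constant $K$.
\begin{enumerate}
\item[(A1)] Individuals are independent draws from $P$. The variables $x$ and $t$, and all clocks returned by the learner, are square integrable. Moreover, $\lambda_q>0$ and $\E_P\phi_k^4\le K$ for $k\le q$.
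\item[(A2)] For almost every training sample, $L>0$ and $\E_Pr^4\le KL^2$.
\end{enumerate}
We assume no factor model, no independence between sites, and no linearity or stability of the learner. The first result is the deterministic inequality behind the bound.

\begin{proposition}[A matrix inequality]\label{prop:matrix}
Let $\Theta=\diag(\theta_1,\dots,\theta_q)\succeq0$, $0\preceq Q\preceq I$ and $u\in\mathbb R^q$ satisfy
\begin{equation}\label{eq:fixed}
Q\succeq I-(I+\Theta Q\Theta)^{-1}+uu^\top .
\end{equation}
Put $S_0=|u|^2$, $S_1=u^\top\Theta u$ and $S_2=|\Theta u|^2$. Then
\[
S_1^2\le\min\{S_0(1-S_0),\,S_2(1-S_2)\},
\]
and $\sum_k\psi(\theta_k)u_k^2\le c_\psi^2$ for every weight function $\psi$.
\end{proposition}

In our application, $Q$ measures how well the programs can be scored in individuals of known age. The matrix $I-(I+\Theta Q\Theta)^{-1}$ is a lower bound on how well they can then be scored from methylation alone. The vector $u$ holds their correlations with the residual, so $uu^\top$ is what knowing age adds. This map of $Q$ is familiar from state evolution for Gaussian low-rank models \citep{lelarge,montanari}. Here it arises as an inequality, without a Gaussian model.

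\begin{theorem}[Accuracy--structure trade-off]\label{thm:main}
Fix $q$, $K$ and $\varepsilon\in(0,1)$. There are $J,\ell,M,N_0$, depending only on these three numbers, with the following property. Take any $N\ge N_0$, any $p$, any $\tau>0$, and any population and learner satisfying (A1)--(A2). Then the refit uses at most $(1+\varepsilon)N$ individuals, and $L^+\le(1+\varepsilon)L$ almost surely. With probability at least $1-\varepsilon-\pi_\tau$, simultaneously for all weight functions $\psi$,
\begin{equation}\label{eq:main}
\frac{L^+}{L}\le\cos^2\bigl\{(\arcsin\rho_\psi-\arcsin c_\psi)_+\bigr\}+\varepsilon .
\end{equation}
In particular, for $\psi=1\{\theta\ge s\}$ and $\rho=\rho_\psi$,
\begin{equation}\label{eq:main2}
\frac{L^+}{L}\le1-\frac{\bigl(s\rho-\sqrt{1-\rho^2}\bigr)_+^2}{1+s^2}+\varepsilon .
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} converts any structure above the level $c_\psi$ into a reduction of the error. A clock that admits no such reduction must therefore stay below that level. To state this, consider a sequence of problems with $N\to\infty$, in which $P$ is drawn from an arbitrary prior that may change with $N$. Let $L^*(n')$ be the infimum of the expected squared error over all learners that use $n'$ individuals. Call a learner with $\E L<\infty$ \emph{efficient} if
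\[
\lim_{\varepsilon\downarrow0}\ \liminf_{N\to\infty}\ \frac{L^*(\lfloor(1+\varepsilon)N\rfloor)}{\E L}=1 .
\]
The Bayes rule, for example, is efficient whenever its learning curve has no jump at $N$ in this sense.

\begin{corollary}[The paradox of biomarkers]\label{cor:paradox}
Suppose (A1)--(A2) hold for almost every $P$, with $q$ and $K$ fixed, and $\E\pi_\tau\to0$. If the learner is efficient and $(\E L)/L=O_p(1)$, then for every weight function $\psi$,
\[
\rho_\psi\le c_\psi+o_p(1).
\]
In particular, $\langle r,\phi_k\rangle/\|r\|\xrightarrow{p}0$ for every program whose strength diverges.
\end{corollary}

The condition $(\E L)/L=O_p(1)$ excludes a risk that is dominated by rare events. The proof compares the learner only with its own refits. The corollary therefore also holds without a prior if efficiency is measured within a class closed under refitting, such as the learners that are equivariant under relabeling of the CpG sites.

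To show that the constants are sharp, fix $\theta>0$, let $N\to\infty$ and $p/N\to\infty$, and consider
\begin{equation}\label{eq:model}
x=a(t+\sigma f)+bf+e .
\end{equation}
Here $t,f\sim\mathcal N(0,1)$ and $e\sim\mathcal N(0,I_p)$ are independent, $a$ is known with $|a|^2=p$, and $\sigma=p^{-1/4}$. The prior is $b\sim\mathcal N(0,(\lambda/p)P_\perp)$, where $\lambda=\theta\sqrt{p/N}$ and $P_\perp=I-aa^\top/p$. Thus the latent factor $f$ shifts apparent age and also has a methylation signature of its own.

\begin{theorem}[Sharpness]\label{thm:sharp}
In model \eqref{eq:model} with $q=2$, we have $\theta_1\xrightarrow{p}\infty$ and $\theta_2\xrightarrow{p}\theta$. For every $\rho\in[(1+\theta^2)^{-1/2},1]$, there is a learner with linear clocks such that $\E L\to0$, $L/\E L\xrightarrow{p}1$,
\[
\operatorname{corr}(r,\phi_1)\xrightarrow{p}0,\qquad|\operatorname{corr}(r,\phi_2)|\xrightarrow{p}\rho,
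\]
and, for every $\varepsilon>0$,
\[
\liminf_{N\to\infty}\frac{L^*(\lfloor(1+\varepsilon)N\rfloor)}{\E L}\ge\frac1{1+\varepsilon}\left\{1-\frac{\bigl(\theta\rho-\sqrt{1-\rho^2}\bigr)^2}{1+\theta^2}\right\}.
\]
The learner with $\rho=(1+\theta^2)^{-1/2}$ is efficient.
\end{theorem}

Letting $\theta\downarrow s$ shows that no procedure can guarantee a larger gain than \eqref{eq:main2}. Varying $\theta$ shows that $c_\psi$ cannot be lowered in Corollary~\ref{cor:paradox}. The case $\rho=1$ gives a clock whose error tends to zero while its residual measures $f$ almost perfectly. So efficiency cannot be replaced by accuracy in the corollary.

\section{Implications for Low-Rank Analyses of Epigenetic Aging}\label{sec:cohort}

\subsection{Structure recoverable in a new cohort}

We now address the third question, under one further condition.
\begin{enumerate}
\item[(A3)] The pair $(x,t)$ is centered Gaussian, $\lambda_{q+1}=\dots=\lambda_p=1$ with $q$ fixed, and the clock is linear with $L>0$. A new, independent cohort has size $n$, where $N\to\infty$, $p/N\to\infty$ and $n/N\to\nu\in(0,\infty)$.
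\end{enumerate}
Let $X\in\mathbb R^{n\times p}$ contain the new profiles, and let $w\in\mathbb R^n$ contain their standardized residuals $r/\|r\|$. For its selected rank, the SOLAR estimator of \citet{das} minimizes
\begin{equation}\label{eq:solar}
\alpha_1\|X-HDV^\top\|_F^2+\alpha_2\|D\|_F^2+\alpha_3|w-H\beta|^2+\alpha_4|\beta|^2
\end{equation}
over $H$ and $V$ with orthonormal columns, diagonal $D$, and $\beta$. We take the precisions $\alpha_j$ to be bounded away from zero and infinity. Principal component regression instead takes $H$ to be leading left singular vectors of $X$. For both methods, the uncentered correlation between observed and fitted outcomes is $\widehat\rho=|H^\top w|/|w|$.

\begin{theorem}[Ceiling for low-rank fits]\label{thm:cohort}
Assume (A3), and let $\psi_\nu(\theta)=\{1-1/(\nu\theta^2)\}_+$. Let $H$ come from principal component regression or from a global minimizer of \eqref{eq:solar}, with a possibly data-dependent rank bounded by a constant. Then $\widehat\rho\le\rho_{\psi_\nu}+o_p(1)$, with equality if the rank is at least $q$. If in addition the learner is efficient and $(\E L)/L=O_p(1)$, then
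\begin{equation}\label{eq:ceiling}
\widehat\rho\le\frac{\sqrt n}{\sqrt N+\sqrt{N+n}}+o_p(1).
\end{equation}
Equality holds for the efficient learner of Theorem~\ref{thm:sharp} when $\theta^2=(1+\sqrt{1+\nu})/\nu$ and the fitted rank is at least two.
\end{theorem}

The ceiling does not depend on $q$ or on the strengths. Weak programs are invisible in the new cohort, and strong ones have been removed from the residual. When $n=N$ the ceiling is $\sqrt2-1$, or about $17\%$ of the variance. If a learner exceeds it by a fixed margin, Theorem~\ref{thm:main} with $\psi=\psi_\nu$ bounds the available improvement from below.

\subsection{A standard clock that exceeds the ceiling}

Common estimators need not be efficient. The next example rests on the implicit shrinkage of minimum-norm regression, studied by \citet{kobak} and \citet{bunea}.

\begin{proposition}[Minimum-norm clocks]\label{prop:ridge}
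Let $x\sim\mathcal N(0,\diag(2p,p,1,\dots,1))$ and $t=\phi_1+\phi_2+\xi$, where $\xi\sim\mathcal N(0,1/p)$ is independent of $x$. Let $N\to\infty$ and $p/N\to\infty$. For the minimum-norm least-squares clock, residualized DNAm age has squared multiple correlation $p/(p+8N^2)+o_p(1)$ with $(\phi_1,\phi_2)$.
\end{proposition}

Both strengths diverge here, so the ceiling tends to zero. Yet the residual is almost entirely low-rank structure when $N\ll\sqrt p$, and almost none of it is when $N\gg\sqrt p$. In this example, the structure comes from shrinkage bias and fades as the training sample grows.

\section{Discussion}\label{sec:discussion}

The amount of low-rank structure in a clock residual depends on how the clock was trained. Theorems~\ref{thm:main} and~\ref{thm:sharp} identify the largest amount compatible with efficient training, and the accuracy that must be given up to retain more. A clock that retains more may still be a useful biomarker. But further optimization of age prediction can remove the association that made it useful.

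The results concern the leading principal components of methylation. They do not say that an efficient residual is unrelated to health. In particular, it can retain a biological process whose effect on methylation is indistinguishable from that of age. The results also require the training and study cohorts to come from one population. The study of \citet{das} applies externally trained clocks to repeated measurements of young children. Hence \eqref{eq:ceiling} does not apply to it directly, and the closeness of its reported correlation $0.41$ to $\sqrt2-1$ should not be read as evidence for the theory.

The constants in Theorem~\ref{thm:main} come from a compactness argument and are not explicit. The refit is designed for the proof, and we have not evaluated it on data. Explicit rates, a number of programs that grows with $N$, and a version of Theorem~\ref{thm:cohort} for correlated noise remain open.

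\clearpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix
\section{Technical Assumptions and Detailed Proofs}

\subsection{Regularity Conditions}

For a centered Gaussian population with $\lambda_q>0$ and a linear clock with $L>0$, (A1)--(A2) hold with $K=3$. We use three standard facts about an $n\times p$ matrix $Z$ of independent standard normal entries.
\begin{enumerate}
\item[(G1)] For fixed $B$, $\Pr\{\|ZB\|_\op>\|B\|_F+(\sqrt n+s)\|B\|_\op\}\le e^{-s^2/2}$ \citep[Section~10]{halko}.
\item[(G2)] For $n\le p$, all singular values of $Z$ lie within $\sqrt n+s$ of $\sqrt p$ with probability at least $1-2e^{-s^2/2}$ \citep{davidson}.
\item[(G3)] If $n\to\infty$ and $p/n\to\infty$, the empirical spectral distribution of $(ZZ^\top-pI)/\sqrt{np}$ converges to the semicircle law on $[-2,2]$ \citep{baiyin}.
\end{enumerate}
Applying (G1) with $n=2N$, $B=\Sigma_{>q}$ and $s=(3-\sqrt2)\sqrt N$ gives $\pi_\tau\le e^{-N}$ for the choice \eqref{eq:tau}. These facts are not used in the proofs of Proposition~\ref{prop:matrix}, Theorem~\ref{thm:main} or Corollary~\ref{cor:paradox}.

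\subsection{Proof of Proposition~\ref{prop:matrix}}

\begin{proof}
Call a triple $(\Theta,C,u)$ \emph{feasible} if $\Theta\succeq0$ and $C\succ0$ are symmetric and
\begin{equation}\label{eq:feasible}
uu^\top\preceq C\preceq I,\qquad C^{-1}-I\succeq\Theta(I-C+uu^\top)\Theta .
\end{equation}
Under the hypotheses of the proposition, $C=(I+\Theta Q\Theta)^{-1}$ gives a feasible triple. For any feasible triple, write $R=I-C$ and $A=C^{-1}-I$, so that $R=A(I+A)^{-1}$.

\emph{Step 1: removing the kernel.}
Let $\mathcal Z=\ker R=\ker A$. For $z\in\mathcal Z$, \eqref{eq:feasible} gives $R\Theta z=0$ and $u^\top\Theta z=0$. Thus $\mathcal Z$ and $\mathcal Z^\perp$ are invariant under $\Theta$ and $C$, and $\Theta u=\Theta w$, where $w$ is the projection of $u$ on $\mathcal Z^\perp$. The restricted triple $(\Theta,C,w)$ on $\mathcal Z^\perp$ is feasible and has $A,R\succ0$. Moreover, $S_1=w^\top\Theta w$ and $S_2=|\Theta w|^2$. With $c=S_0$,
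\begin{equation}\label{eq:budget}
|w|^2\le c,\qquad c+w^\top Aw=u^\top C^{-1}u\le1 .
\end{equation}
If $w=0$, both bounds on $S_1$ are trivial. Otherwise $0<c<1$, and we work on $\mathcal Z^\perp$.

\emph{Step 2: every feasible triple satisfies $S_1^2\le S_0(1-S_0)$.}
Let $Q_0=R+ww^\top$. Since $\Theta Q_0\Theta\preceq A$, operator monotonicity of the square root gives $Q_0^{1/2}\Theta Q_0^{1/2}\preceq(Q_0^{1/2}AQ_0^{1/2})^{1/2}$. This is the extremal property of the matrix geometric mean \citep{ando}. Using $B^{1/2}=\frac2\pi\int_0^\infty(B^{-1}+s^2I)^{-1}ds$, we obtain
\[
\Theta\preceq\frac2\pi\int_0^\infty(A^{-1}+s^2R+s^2ww^\top)^{-1}ds .
\]
Let $a_i$ be the eigenvalues of $A$, and let $w_i$ be the coordinates of $w$ in an orthonormal eigenbasis. The Sherman--Morrison formula yields
\[
S_1\le\frac2\pi\int_0^\infty\frac{g(s)}{1+s^2g(s)}\,ds,
\qquad g(s)=\sum_iw_i^2h_s(a_i),\qquad h_s(a)=\frac{a(1+a)}{1+a+s^2a^2}.
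\]
Put $a_0=(1-c)/c$ and $g_0(s)=c\,h_s(a_0)=a_0/(1+a_0+s^2a_0^2)$. By concavity in $g$,
\[
\frac g{1+s^2g}\le\frac{g_0}{1+s^2g_0}+\omega(s)(g-g_0),\qquad\omega(s)=(1+s^2g_0)^{-2}.
\]
The first term on the right equals $a_0/\{(1+a_0)(1+s^2a_0)\}$, and its integral times $2/\pi$ is $\sqrt{c(1-c)}$. The function $\omega$ is nonnegative and nonincreasing. It therefore suffices to show that $\int_0^T(g-g_0)\,ds\le0$ for every $T>0$. Now
\[
H_T(a):=\int_0^Th_s(a)\,ds=\sqrt{1+a}\,\arctan\frac{Ta}{\sqrt{1+a}} .
\]
The map $(y,z)\mapsto y\arctan(z/y)$ is concave and nondecreasing in each variable for $y>0$, $z\ge0$. Hence $H_T$ is concave and nondecreasing, with $H_T(0)=0$. Apply Jensen's inequality with weights $w_i^2/c$, placing the remaining weight at zero. By \eqref{eq:budget},
\[
\int_0^Tg\,ds=\sum_iw_i^2H_T(a_i)\le cH_T(w^\top Aw/c)\le cH_T(a_0)=\int_0^Tg_0\,ds .
\]

\emph{Step 3: duality.}
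Return to $C=(I+\Theta Q\Theta)^{-1}$. Here $\ker\Theta\subseteq\mathcal Z$, so $\Theta$ is invertible on $\mathcal Z^\perp$. Put $\widetilde C=\Theta C\Theta$, $\widetilde R=I-\widetilde C$ and $v=\Theta w$. We claim that $(\Theta^{-1},\widetilde C,v)$ is feasible. Clearly $vv^\top\preceq\widetilde C$. Multiplying the last inequality in \eqref{eq:feasible} by $\Theta^{-1}$ on both sides and rearranging gives
\begin{equation}\label{eq:dual}
\widetilde C^{-1}-I\succeq\Theta^{-1}(\widetilde R+vv^\top)\Theta^{-1}.
\end{equation}
It remains to check $\widetilde R\succeq0$. Let $U=C\Theta$. Multiplying the last inequality in \eqref{eq:feasible} by $C$ on both sides gives $URU^\top\preceq R-R^2\prec R$. Thus $U$ has spectral radius less than one. Multiplying \eqref{eq:dual} by $\widetilde C$ on both sides gives $U^\top\widetilde RU\preceq\widetilde R-\widetilde R^2\preceq\widetilde R$. Iterating, $\widetilde R\succeq(U^\top)^j\widetilde RU^j\to0$, which proves the claim. Step 2 applied to this triple gives $S_1^2\le S_2(1-S_2)$.

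\emph{Step 4: weight functions.}
For $j\in\{0,2\}$ and $a\in[0,1]$, the two bounds imply
\begin{equation}\label{eq:ball}
(1-a^2)S_j+2aS_1\le1,
\end{equation}
because $(1-a^2)S+2a\sqrt{S(1-S)}=1-(a\sqrt S-\sqrt{1-S})^2$. We show that \eqref{eq:ball} alone implies the last assertion.

We may assume $c_\psi>0$. On the half-line where $\psi$ is concave, its hypograph is convex and is disjoint from the open convex region above the parabola $c_\psi^2(1+\theta^2)$, $\theta\in\mathbb R$. A separating line is not vertical, and its slope is nonnegative because $\psi\ge0$. Raise this line until it touches the parabola, at some $s\ge0$. Then $\psi(\theta)\le c_\psi^2(1-s^2+2s\theta)$ on that half-line.

If $s\le1$, the right side is nonnegative for $\theta\ge0$, so it dominates $\psi$ everywhere. Now use \eqref{eq:ball} with $j=0$ and $a=s$. If $s>1$, let $a=1/s$. The function
\[
(1-a^2)\theta^2+2a\theta=1-s^2+2s\theta+(1-a^2)(\theta-s)^2
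\]
is nonnegative for $\theta\ge0$ and so dominates $\psi/c_\psi^2$ everywhere. Now use \eqref{eq:ball} with $j=2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\mathcal B_\Theta$ be the set of $u\in\mathbb R^q$ satisfying \eqref{eq:ball} for $j\in\{0,2\}$ and all $a\in[0,1]$. We need a version of Proposition~\ref{prop:matrix} that tolerates small errors even when some strengths are arbitrarily large.

\begin{lemma}\label{lem:robust}
For every $q$ and $\eta>0$ there is $\delta>0$ such that, for every diagonal $\Theta\succeq0$, the conditions
\[
0\preceq Q\preceq(1+\delta)I,\qquad Q\succeq I-(I+\Theta Q\Theta)^{-1}+uu^\top-\delta I
\]
imply $\operatorname{dist}(u,\mathcal B_\Theta)\le\eta$.
\end{lemma}

\begin{proof}
Otherwise there are counterexamples $(\Theta_n,Q_n,u_n)$ with $\delta_n\to0$. Put $\Gamma_n=Q_n^{1/2}$, $B_n=\Theta_n\Gamma_n$ and
\[
R_n=I-(I+B_nB_n^\top)^{-1}=B_n(I+B_n^\top B_n)^{-1}B_n^\top .
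\]
Pass to a subsequence along which $Q_n,\Gamma_n,R_n,u_n$ converge to $Q,\Gamma,R,u$, and each diagonal entry of $\Theta_n$ converges in $[0,\infty]$. Then $R+uu^\top\preceq Q\preceq I$. Let $s$ index the entries with infinite limit and $b$ the others. A single subscript selects rows, a double subscript selects a block, and $\Theta_{bb}$ is the finite limit.

Pass to a further subsequence along which the singular values and right singular vectors of $B_{n,s}$ converge, allowing the value $\infty$. Let $k$ be the number of singular values with nonzero limit. Let $\mathcal K_n$ be the orthogonal complement of their right singular vectors, and let $\mathcal K$ be its limit. The restriction of $B_{n,s}$ to $\mathcal K_n$ tends to zero. Hence $\mathcal K\subseteq\ker\Gamma_s$ and $\operatorname{rank}Q_{ss}\le k$.

Since $B_{n,b}$ is bounded, there is a constant $c>0$ with
\begin{equation}\label{eq:strong}
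R_{n,ss}\succeq B_{n,s}(cI+B_{n,s}^\top B_{n,s})^{-1}B_{n,s}^\top .
\end{equation}
Thus $\operatorname{rank}R_{ss}\ge k$. As $R_{ss}\preceq Q_{ss}$, it follows that $\operatorname{rank}Q_{ss}=k$ and $\mathcal K=\ker\Gamma_s$. Consequently $k$ singular values of $\Gamma_{n,s}$ stay bounded below, so $k$ singular values of $B_{n,s}$ diverge. By \eqref{eq:strong}, $\tr R_{ss}\ge k\ge\tr Q_{ss}$. Therefore $u_s=0$ and $Q_{ss}$ is a projection. The $ss$ block of $Q-Q^2\succeq0$ is then $-Q_{sb}Q_{bs}$, so $Q_{sb}=0$. This means that the rows of $\Gamma_b$ lie in $\mathcal K$.

For $z$ supported on $b$, use the identity
\[
z^\top(I-R_n)z=\min_\alpha\{|z-B_n\alpha|^2+|\alpha|^2\}.
\]
The minimizer of $|z_b-\Theta_{bb}\Gamma_b\alpha|^2+|\alpha|^2$ lies in the row space of $\Gamma_b$, and hence in $\mathcal K$. Insert its projection on $\mathcal K_n$ into the identity and let $n\to\infty$. This gives $I-R_{bb}\preceq(I+\Theta_{bb}Q_{bb}\Theta_{bb})^{-1}$.

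So $(\Theta_{bb},Q_{bb},u_b)$ satisfies \eqref{eq:fixed}, and $u_b\in\mathcal B_{\Theta_{bb}}$. Because $u_s=0$, for every $\gamma\in(0,1)$ we have $\gamma u\in\mathcal B_{\Theta_n}$ for large $n$. Thus $\operatorname{dist}(u_n,\mathcal B_{\Theta_n})\to0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $\Psi(\rho,c)=\cos^2\{(\arcsin\rho-\arcsin c)_+\}$ is continuous on $[0,1]^2$ and nondecreasing in $c$. Choose $\eta$ so that changing $c$ by at most $\eta$ changes $\Psi$ by at most $\varepsilon/2$. Take $\delta$ from Lemma~\ref{lem:robust}. Choose $\ell$, then $J$, then $M$, so that
\[
\frac q\ell+2q\sqrt{\frac KJ}\le\varepsilon\delta,\qquad\frac\ell J\le\frac\varepsilon2,\qquad\Bigl(\frac{Kd}{M+1}\Bigr)^{1/4}\le\frac\varepsilon6 .
\]
Finally choose $N_0$ so that $N'+M\le(1+\varepsilon)N$ for $N\ge N_0$.

Write $\phi=(\phi_1,\dots,\phi_q)^\top$. Let $R(\cI)$ and $Q(\cI)$ be the Gram matrices of the $L^2(P)$ projections of $\phi_1,\dots,\phi_q$ on $\cY(\cI)$ and $\cG(\cI)$, respectively. Both lie between $0$ and $I$ and increase with $\cI$.

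\emph{Step 1: a level at which little is gained.}
The law of $Q(\cI)$ depends only on the number of folds in $\cI$. Its expected trace is nondecreasing in that number and lies in $[0,q]$. So for some deterministic $j\in\{1,\dots,\ell\}$, it increases by at most $q/\ell$ between $J+j-1$ and $J+j$ folds. Let $\cI$ be the first $J+j$ folds, and let $\overline Q$ be the average of $Q(\cI\setminus v)$ over $v\in\cI$. Then $m\in\cY(\cI)$. Since $Q(\cI)\succeq\overline Q$,
\begin{equation}\label{eq:level}
\E\|Q(\cI)-\overline Q\|_\op\le q/\ell .
\end{equation}

\emph{Step 2: scores of the training individuals.}
For a cell $c$ of a fold $v\in\cI$, let $\Phi_c$ have rows $\phi(x_i)^\top$, $i\in c$. Let $P_c$ be the projector onto $\{(F(x_i,t_i))_{i\in c}:F\in\cG(\cI\setminus v)\}$, and put $\widehat Q_c=\Phi_c^\top P_c\Phi_c/|c|$.

Condition on the folds other than $v$. Let $F_c$ contain the values in cell $c$ of the $L^2(P)$ projection of $\phi$ on $\cG(\cI\setminus v)$. Its columns lie in the range of $P_c$, so
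\[
\Phi_c^\top(I-P_c)\Phi_c\preceq(\Phi_c-F_c)^\top(\Phi_c-F_c).
\]
Taking conditional expectations shows that the conditional mean of $\widehat Q_c$ is at least $Q(\cI\setminus v)$. The $J$ matrices $\widehat Q_c$ in fold $v$ are conditionally independent and identically distributed, and
\[
\E\|\widehat Q_c\|_F^2\le\E\bigl(\tr\Phi_c^\top\Phi_c/|c|\bigr)^2\le\E_P|\phi|^4\le Kq^2 .
\]
Their average therefore differs from its conditional mean by at most $q\sqrt{K/J}$ in expected Frobenius norm.

Let $n_\cI\ge\max(N,J)$ be the number of individuals in $\cI$, and let $\Phi$ stack the matrices $\Phi_c$. The average of all the $\widehat Q_c$ is $\widehat Q=\Phi^\top P_\cI\Phi/n_\cI$, where $P_\cI$ is block diagonal with blocks $P_c$. We have $\widehat Q\preceq\Phi^\top\Phi/n_\cI$ and $\E\|\Phi^\top\Phi/n_\cI-I\|_F\le q\sqrt{K/J}$. Combine these two estimates with \eqref{eq:level} and Markov's inequality. With probability at least $1-\varepsilon$,
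\begin{equation}\label{eq:Qhat}
Q(\cI)-\delta I\preceq\widehat Q\preceq(1+\delta)I .
\end{equation}

\emph{Step 3: scores of a new individual.}
Let $X_\cI$ contain the profiles in $\cI$. It has at most $2N$ rows, so $\|X_\cI\Sigma_{>q}X_\cI^\top\|_\op\le\tau$ with probability at least $1-\pi_\tau$. Assume this bound and \eqref{eq:Qhat} until the end of Step 4.

Let the columns of $G$ be an orthonormal basis of the range of $P_\cI$. By \eqref{eq:features}, the coordinates of $y(x)=G^\top X_\cI x/\sqrt\tau$ belong to $\cY(\cI)$. Let $x_\perp$ be the part of $x$ orthogonal to $v_1,\dots,v_q$. With $\Theta=\diag(\theta_k)$,
\[
y=\Gamma^\top\Theta\phi+\zeta,\qquad\Gamma=\Phi^\top G/\sqrt N,\qquad\zeta=G^\top X_\cI x_\perp/\sqrt\tau .
\]
Here $\E_P[\zeta\phi^\top]=0$, $\E_P[\zeta\zeta^\top]\preceq I$ and $\Gamma\Gamma^\top\succeq\widehat Q$. Put $B=\Theta\Gamma$ and $C=(I+BB^\top)^{-1}$. Then $\phi-CBy=C\phi-CB\zeta$ has second-moment matrix at most $C^2+CBB^\top C=C$. Hence
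\begin{equation}\label{eq:predict}
R(\cI)\succeq I-C\succeq I-(I+\Theta\widehat Q\Theta)^{-1}.
\end{equation}

\emph{Step 4: the best residual in $\cY(\cI)$.}
Let $r_*$ be $t$ minus its projection on $\cY(\cI)$. Since $m\in\cY(\cI)$, we have $r-r_*\perp r_*$. We claim that
\begin{equation}\label{eq:oracle}
\|r_*\|^2/\|r\|^2\le\Psi(\rho_\psi,c_\psi)+\varepsilon/2\quad\text{for all }\psi .
\end{equation}
This is clear if $r_*=0$. Otherwise put $u_k=\langle r_*,\phi_k\rangle/\|r_*\|$. The space $\cG(\cI)$ is the orthogonal sum of $\cY(\cI)$ and $\operatorname{span}\{r_*\}$, so $Q(\cI)=R(\cI)+uu^\top$. By \eqref{eq:Qhat} and \eqref{eq:predict}, Lemma~\ref{lem:robust} applies to $(\Theta,\widehat Q,u)$. Step 4 of the proof of Proposition~\ref{prop:matrix} then gives $\rho_\psi(r_*)\le c_\psi+\eta$, where $\rho_\psi(F)$ denotes \eqref{eq:rho} with $F$ in place of $r$.

Define $TF=\sum_k\psi(\theta_k)\langle F,\phi_k\rangle\phi_k$, so that $0\preceq T\preceq I$. The map $F\mapsto(T^{1/2}F,(I-T)^{1/2}F)$ is an isometry into $L^2(P)\oplus L^2(P)$. The angle between the image of $F$ and the second summand is $\arcsin\rho_\psi(F)$. The triangle inequality for angles gives
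\[
\arcsin\rho_\psi(r)\le\arcsin\rho_\psi(r_*)+\arccos(\|r_*\|/\|r\|).
\]
By the choice of $\eta$, this proves \eqref{eq:oracle}.

\emph{Step 5: the final regression.}
Condition on the first $N'$ individuals. Let $\mathbf r=(r_0,\dots,r_M)^\top$ contain the residuals of $m$ at the new individual and at the last $M$ individuals. Then
\[
t_0-m^+(x_0)=\{(I-\Pi)\mathbf r\}_0+\Pi_{00}r_0 .
\]
By exchangeability, the first term has second moment $\E|(I-\Pi)\mathbf r|^2/(M+1)$. This is at most $\|r_*\|^2$, because $r-r_*\in\cY$. Also $\E\Pi_{00}^4\le\E\Pi_{00}\le d/(M+1)$. By (A2) and the Cauchy--Schwarz inequality, the second term has second moment at most $L\{Kd/(M+1)\}^{1/2}$. Thus $\sqrt{L^+/L}\le\|r_*\|/\|r\|+\varepsilon/6$, and so
\[
L^+/L\le\|r_*\|^2/\|r\|^2+\varepsilon/2\quad\text{almost surely}.
\]
This gives $L^+\le(1+\varepsilon)L$, and together with \eqref{eq:oracle} it gives \eqref{eq:main}. Formula \eqref{eq:main2} follows from the subtraction formula for the sine.
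\end{proof}

\subsection{Proof of Corollary~\ref{cor:paradox}}

\begin{proof}
Let $\Delta=(\arcsin\rho_\psi-\arcsin c_\psi)_+$. Fix $\varepsilon$, and let $\mathcal E$ be the event on which \eqref{eq:main} holds. The constants in Theorem~\ref{thm:main} do not depend on $P$, so $\Pr(\mathcal E)\ge1-\varepsilon-o(1)$. The refit is itself a learner. Hence
\[
L^*(\lfloor(1+\varepsilon)N\rfloor)\le\E L^+\le(1+\varepsilon)\E L-\E[L\sin^2(\Delta)1_{\mathcal E}].
\]
Divide by $\E L$, let $N\to\infty$, and then let $\varepsilon\downarrow0$. Efficiency and Markov's inequality give $L\sin^2(\Delta)/\E L\xrightarrow{p}0$. Since $(\E L)/L=O_p(1)$, we conclude that $\Delta\xrightarrow{p}0$. For the last assertion, take $\psi=1\{\theta\ge s\}$ with $s$ arbitrarily large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
We have $|b|^2/\lambda\xrightarrow{p}1$, $\lambda\to\infty$ and $\lambda N/p\to0$. The loadings $a$ and $\sigma a+b$ of $t$ and $f$ have Gram matrix
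\[
\begin{pmatrix}p&\sigma p\\\sigma p&\sigma^2p+|b|^2\end{pmatrix}.
\]
Its determinant is $p|b|^2$, and after division by $p$ it tends to $\diag(1,0)$. So its eigenvalues are asymptotic to $p$ and $\lambda$, and its eigenvectors tend to the coordinate axes. Both eigenvalues diverge, and the noise has identity covariance. Hence, up to signs, $\|\phi_1-t\|$ and $\|\phi_2-f\|$ tend to zero in probability. The limits of $\theta_1$ and $\theta_2$ follow from $\tau/p\to1$.

\emph{The learners.}
Put $\widetilde f_i=(a^\top x_i/p-t_i)/\sigma$. This is $f_i$ plus a normal error of variance $1/(\sigma^2p)\to0$, and the error is independent of $P_\perp e_i$. Define
\[
\widehat b=\frac\lambda p\sum_{i=1}^N\widetilde f_iP_\perp x_i
=\frac\lambda p\Bigl\{\Bigl(\sum_i\widetilde f_if_i\Bigr)b+\Bigl(\sum_i\widetilde f_i^2\Bigr)^{1/2}g\Bigr\},
\]
where $g\sim\mathcal N(0,P_\perp)$ is independent of $b$ and of the two sums. Both sums are $N\{1+o_p(1)\}$. It follows that $\widehat b^\top b$ and $|\widehat b|^2$ both converge to $\theta^2$ in probability. For $\gamma\in[0,1]$, let
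\[
\widehat f=\frac{\widehat b^\top x}{1+\theta^2},\qquad m_\gamma(x)=\frac{a^\top x}p-\gamma\sigma\widehat f .
\]
Then $-r/\sigma=f-\gamma\widehat f+a^\top e/(\sigma p)$. This is uncorrelated with $t$, and its last term has vanishing norm.

Let $\alpha=\arcsin(1+\theta^2)^{-1/2}$. In the limit, $f-\widehat f$ and $\widehat f$ are orthogonal, with norms $\sin\alpha$ and $\cos\alpha$. Let $\omega=\arctan\{(1-\gamma)\theta\}\in[0,\pi/2-\alpha]$, which is the limiting angle between $f-\gamma\widehat f$ and $f-\widehat f$. Then
\begin{equation}\label{eq:path}
|\operatorname{corr}(r,f)|\xrightarrow{p}\sin(\alpha+\omega),\qquad\frac L{\sigma^2}\xrightarrow{p}\frac1{(1+\theta^2)\cos^2\omega}.
\end{equation}
The variable $L/\sigma^2$ is a polynomial of bounded degree in Gaussian variables. By equivalence of moments for such polynomials and the Paley--Zygmund inequality, it also converges in mean. Choose $\gamma$ so that $\sin(\alpha+\omega)=\rho$.

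\emph{The lower bound.}
Consider any learner with $\lfloor(1+\varepsilon)N\rfloor$ individuals. Reveal to it the training values $f_i$, and the value of $t+\sigma f$ for the new individual. Then $a^\top x$ carries no further information, and predicting $t$ is equivalent to predicting $\sigma f$.

The posterior law of $b$ is $\mathcal N(\bar b,vP_\perp)$, where $v=(p/\lambda+\sum_if_i^2)^{-1}$. Given the $f_i$, we have $\bar b\sim\mathcal N(0,(\lambda/p-v)P_\perp)$, so $|\bar b|^2\xrightarrow{p}(1+\varepsilon)\theta^2$. Given the training data and $f$, the two observations on the new individual are independent, with laws
\[
t+\sigma f\sim\mathcal N(\sigma f,1),\qquad P_\perp x\sim\mathcal N\bigl(\bar bf,(1+vf^2)P_\perp\bigr).
\]
Replace these laws by $\mathcal N(0,1)$ and $\mathcal N(\bar bf,P_\perp)$. The Kullback--Leibler divergence is at most
\[
\sigma^2f^2/2+pv^2f^4/4\le\sigma^2f^2/2+\theta^2f^4/(4N).
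\]
By Pinsker's inequality, the joint law changes by $o(1)$ in total variation.

After the replacement, the posterior law of $f$ is normal with variance $1/(1+|\bar b|^2)$. Its mean minimizes the expected squared error truncated at any fixed level $T$. The truncated loss is bounded, so this lower bound transfers to the original law up to $o(1)$. Letting $N\to\infty$ and then $T\to\infty$ gives
\[
\liminf_{N\to\infty}\frac{L^*(\lfloor(1+\varepsilon)N\rfloor)}{\sigma^2}\ge\frac1{1+(1+\varepsilon)\theta^2}\ge\frac1{(1+\varepsilon)(1+\theta^2)} .
\]
By \eqref{eq:path}, the lower limit of $L^*(\lfloor(1+\varepsilon)N\rfloor)/\E L$ is at least $\cos^2(\omega)/(1+\varepsilon)$, which is the stated bound. For $\gamma=1$ we have $\omega=0$, and the learner is efficient.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cohort}}

\begin{proof}
Fix the column space of $H$. By the singular value decomposition, $HDV^\top$ ranges over all matrices with columns in that space, and $\|D\|_F=\|HDV^\top\|_F$. The minimum of \eqref{eq:solar} is therefore a constant minus
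\[
\frac{\alpha_1^2}{\alpha_1+\alpha_2}\|H^\top X\|_F^2+\frac{\alpha_3^2}{\alpha_3+\alpha_4}|H^\top w|^2 .
\]
For both methods, $H$ thus spans a leading eigenspace of $XX^\top+\alpha ww^\top$ with $\alpha$ bounded. The second term has operator norm $O_p(n)=o_p(\sqrt{np})$.

Condition on $P$ and on the training sample. Choose the unit-variance eigenvectors so that the projection of $r$ on their scores is a multiple of $\phi_{q+1}=v_{q+1}^\top x$. Then $r/\|r\|=\sum_{k=0}^{q+1}u_k\phi_k$, where $|u|=1$ and $\phi_0$ is standard normal and independent of $x$. Let $\Phi$ be the $n\times(q+2)$ matrix of these scores in the new cohort. We have $w=\Phi u$ and
\[
Y:=\frac{XX^\top-pI}{\sqrt{np}}=W+\frac1n\Phi T\Phi^\top,\qquad T=\diag(\vartheta_0,\dots,\vartheta_{q+1}).
\]
Here $\vartheta_0=0$, $\vartheta_k=\lambda_k\sqrt{n/p}$ for $k\ge1$, and $W$ is independent of $\Phi$. Note that $\vartheta_{q+1}\to0$ and $\vartheta_k/\theta_k\to\sqrt\nu$ for $1\le k\le q$. It suffices to treat arbitrary deterministic sequences of parameters. By passing to subsequences, we may assume that $u$ converges and that each $\vartheta_k$ converges in $[0,\infty]$.

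By (G2) and (G3), $\|W\|_\op\le2+o_p(1)$ and the spectral distribution of $W$ tends to the semicircle law. Let $G(z)$ be the integral of $(z-y)^{-1}$ against that law. For nonreal $z$, a conditional variance calculation gives $G_n:=\Phi^\top(z-W)^{-1}\Phi/n\xrightarrow{p}G(z)I$. The Woodbury identity yields
\[
\frac1nw^\top(z-Y)^{-1}w=u^\top(G_n^{-1}-T)^{-1}u=\sum_k\frac{u_k^2}{G(z)^{-1}-\vartheta_k}+o_p(1).
\]
The error is uniform in $T$, because $G(z)^{-1}$ is not real. The same expansion holds for $Y'=Y+\alpha ww^\top/\sqrt{np}$, since $\|Y'-Y\|_\op=o_p(1)$.

For finite $\vartheta\ge0$, the function $\{G(z)^{-1}-\vartheta\}^{-1}$ is the transform of a probability measure. This measure consists of a density on $[-2,2]$ and, when $\vartheta>1$, an atom of mass $1-\vartheta^{-2}$ at $\vartheta+\vartheta^{-1}$ \citep{noiry}. Terms with $\vartheta_k\to\infty$ vanish. So the spectral measure of $Y'$ at $w/\sqrt n$, whose total mass tends to one, converges vaguely in probability. On $[-2,2]$ its limit has no atoms and has mass $1-\lim\rho_{\psi_\nu}^2$.

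A bounded number of eigenvectors can capture only $o_p(1)$ of that mass. This gives $\widehat\rho^2\le\rho_{\psi_\nu}^2+o_p(1)$. By Weyl's inequalities, all but the $q$ largest eigenvalues of $Y'$ lie within $o_p(1)$ of $[-2,2]$. Equality therefore holds when the rank is at least $q$.

Finally, $\psi_\nu$ is a weight function. The ratio $\psi_\nu(\theta)/(1+\theta^2)$ is maximal at $\theta^2=(1+\sqrt{1+\nu})/\nu$, which gives $c_{\psi_\nu}=\sqrt\nu/(1+\sqrt{1+\nu})$. Corollary~\ref{cor:paradox} now gives \eqref{eq:ceiling}, and Theorem~\ref{thm:sharp} gives the case of equality.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ridge}}

\begin{proof}
Let $\Phi$ be the $N\times2$ matrix of training scores, and let $Z$ contain the other $p-2$ columns. Write $\mathbf t=\Phi\mathbf 1+\boldsymbol\xi$ for the training ages, $B=ZZ^\top$ and $\Lambda=\diag(2p,p)$. The clock has coefficients $\widehat\gamma$ on $(\phi_1,\phi_2)$ and $\widehat c=Z^\top B^{-1}(\mathbf t-\Phi\widehat\gamma)$ on the other sites. Here $\widehat\gamma$ minimizes $\gamma^\top\Lambda^{-1}\gamma+(\mathbf t-\Phi\gamma)^\top B^{-1}(\mathbf t-\Phi\gamma)$.

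By (G2), $\|pB^{-1}-I\|_\op=o_p(1)$. With $\delta_N=N^{-1}+p^{-1/2}$, it follows that
\[
\mathbf 1-\widehat\gamma=(\Lambda^{-1}+\Phi^\top B^{-1}\Phi)^{-1}(\Lambda^{-1}\mathbf 1-\Phi^\top B^{-1}\boldsymbol\xi)=\frac1N\binom{1/2}{1}+o_p(\delta_N),
\]
and $|\widehat c|^2=O_p(N\delta_N^2/p)=o_p(\delta_N^2)$. Hence $r=(\phi_1+2\phi_2)/(2N)+\xi$, up to a remainder of norm $o_p(\delta_N)$. Since $t/\|t\|\to(\phi_1+\phi_2)/\sqrt2$, regressing out $t$ leaves $(\phi_2-\phi_1)/(4N)+\xi$, up to a remainder of the same order. Its two terms have variances $1/(8N^2)$ and $1/p$, which proves the claim.
\end{proof}

\end{document}
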